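\documentclass[12pt, twoside, leqno]{article}

\usepackage{amsmath,amsthm}
\usepackage{amssymb}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\numberwithin{equation}{section}

\begin{document}

\title{Expected utility of dividends in the Cram\'er-Lundberg model:
a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An insurer with Cram\'er-Lundberg reserves and premium rate $\mu$ pays
dividends at a rate not exceeding $c_0$ and maximizes their expected
discounted utility. The utility is strictly increasing and strictly concave,
and the claims have a density. For $c_0<\mu$ we derive from one explicit
contraction the theorem of Baran and Palmowski that the value function is a
$C^1$ solution of the Hamilton-Jacobi-Bellman equation. For $c_0>\mu$ we show
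by an example that their differentiability theorem is false. In that case,
for a utility differentiable at $\mu$, we prove that both one-sided
derivatives solve the equation and that they agree off a countable set.
\end{abstract}

\section{Introduction}

Dividend optimization goes back to De Finetti \cite{DeFin} and, for compound
Poisson reserves, to Gerber \cite{Gerb}. Hubalek and Schachermayer \cite{Hub}
measured the dividend rate by a utility function in a Brownian model. Baran
and Palmowski \cite{BP} carried this criterion over to the reserve process
\begin{equation*}
X_t=x+\mu t-\sum_{i=1}^{N_t}Y_i-\int_0^t c_s\,ds .
\end{equation*}
Here $x\geq0$ is the initial capital, $\mu>0$ is the premium rate, and $N$ is
a Poisson process with intensity $\lambda>0$ and jump times $T_i$. The claims
$Y_i$ are positive, i.i.d.\ and independent of $N$, with an absolutely
continuous distribution function $F$. Ruin occurs at
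$\tau=\inf\{t\geq0\colon X_t<0\}$.

Fix $c_0>0$. A dividend rate $c=(c_t)$ is \emph{admissible} if it is
c\`adl\`ag, is adapted to the claims process, takes values in $[0,c_0]$,
vanishes from time $\tau$ on, and allows ruin only through a claim, so that
$X_\tau<0$ on $\{\tau<\infty\}$. The utility $U\colon[0,\infty)\to[0,\infty)$
is continuous, strictly increasing and strictly concave, with $U(0)=0$. Given
$\beta>0$, put
\begin{equation*}
v_c(x)=\mathbb{E}_x\int_0^\tau e^{-\beta t}U(c_t)\,dt,
\qquad v(x)=\sup_{c\ \text{admissible}}v_c(x).
\end{equation*}
The associated Hamilton-Jacobi-Bellman (HJB) equation reads
\begin{equation}\label{HJB}
\sup_{0\leq c\leq c_0}\Big\{(\mu-c)v'(x)-(\beta+\lambda)v(x)+U(c)
+\lambda\int_0^x v(x-y)\,dF(y)\Big\}=0 .
\end{equation}

The main result of \cite{BP} comes in two parts. Theorem 3.2 there says that
$v$ is a $C^1$ solution of \eqref{HJB} if $c_0<\mu$. Theorem 3.3 there,
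restated in \cite[Theorem 1]{BCP}, says that $v$ is a differentiable solution
if $c_0>\mu$ and $U'(\mu)$ exists. The proofs follow Schmidli
\cite{Schmidli}. They use a Lipschitz estimate, a measurable selection of
nearly optimal strategies, dynamic programming, and separate limit arguments
for the two one-sided derivatives.

We prove the first part in full, together with uniqueness and the optimal
strategy, without any of these steps. We write \eqref{HJB} as a fixed point
equation for a contraction whose values are $C^1$ functions, and the usual
martingale argument identifies the fixed point with $v$. The whole proof
consists of Lemmas \ref{lem:ver} and \ref{lem:fix} and the paragraph proving
Theorem \ref{thm:main}.

The second part cannot be proved as stated, because it is false
(Example \ref{exa}). Under the same hypotheses we prove a corrected version,
which allows isolated corners (Theorem \ref{thm:large}). For exponential
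claims there are no corners and the original assertion holds
(Remark \ref{rem:exp}). As in \cite{BP}, the case $c_0=\mu$ is left aside. The
net profit condition $\mu>\lambda\mathbb{E}Y_1$ assumed there is not needed
for our theorems, and our example satisfies it.

The tools are classical. Solving a Bellman equation for the derivative, then
constructing a solution and verifying it, is the method of Hipp and Plum
\cite{HP} and Schmidli \cite{Sch01} for ruin probabilities. The constant that
makes our map contract plays the role of the uniformization rate of Lippman
\cite{Lip}, with space in place of time. The contractions in Davis
\cite{Davis} and in Preischl and Thonhauser \cite{PT} optimize over whole
paths up to the first jump, whereas ours maximizes over a single number. For a
fixed dividend rate below $\mu$, a related linear equation is solved in the
class of bounded $C^1$ functions by Guan and Xu \cite[Lemma 3.2]{GX}.

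For $c_0>\mu$ the closest work is that of Azcue and Muler on linear utility.
They describe the value function as a smallest supersolution \cite{AM05}, and
they give examples with bounded rates in which it is not differentiable
\cite{AM12}. We use Perron's method, as in Ishii \cite{Ishii}, and treat $x=0$
as a state constraint in the sense of Soner \cite{Soner}. In economic dynamics,
corners of the kind found here are named after Skiba \cite{Skiba}.

\section{Basic facts about the Value Function}

Put $q=\beta+\lambda$ and $M=U(c_0)/\beta$. Plainly $0\leq v\leq M$. Also $v$
is nondecreasing, since an admissible strategy remains admissible, with the
same value, when the initial capital is raised.

Let $C_b$ be the Banach space of bounded continuous functions on $[0,\infty)$
with the supremum norm. For $f\in C_b$ and $p\in\mathbb{R}$ define
\begin{gather*}
Af(x)=\int_0^x f(x-y)\,dF(y),\qquad Gf=qf-\lambda Af,\\
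H(p)=\max_{0\leq c\leq c_0}\{(\mu-c)p+U(c)\}.
\end{gather*}
Then \eqref{HJB} becomes $H(v')=Gv$. Since $F$ has no atoms, $A$ maps $C_b$
into itself. It preserves order and has norm at most $1$. The function $H$ is
convex. By strict concavity of $U$, the maximum defining $H(p)$ is attained at
a single point $\gamma(p)$. Uniqueness and the compactness of $[0,c_0]$ make
$\gamma$ continuous.

The only probabilistic ingredient is the standard verification argument;
compare \cite[Theorem 3.7]{BP}.

\begin{lem}\label{lem:ver}
Let $\psi$ be a bounded $C^1$ solution of $H(\psi')=G\psi$ on $[0,\infty)$.
Then $\psi(x)\geq v_c(x)$ for every admissible $c$, with equality if
$c_t=\gamma(\psi'(X_t))$ for $t<\tau$.
\end{lem}

\begin{proof}
Put $\psi=0$ on $(-\infty,0)$ and $\sigma=t\wedge\tau$. The chain rule between
claims gives
\begin{align*}
e^{-\beta\sigma}\psi(X_\sigma)-\psi(x)
={}&\int_0^\sigma e^{-\beta s}
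   \big[(\mu-c_s)\psi'(X_s)-\beta\psi(X_s)\big]\,ds\\
&+\sum_{T_i\leq\sigma}e^{-\beta T_i}
   \big[\psi(X_{T_i-}-Y_i)-\psi(X_{T_i-})\big].
\end{align*}
The points $(T_i,Y_i)$ have compensator $\lambda\,ds\,dF(y)$ and $\psi$ is
bounded, so the sum has expectation
$\mathbb{E}_x\int_0^\sigma\lambda e^{-\beta s}(A\psi-\psi)(X_s)\,ds$. Using
$G\psi=H(\psi')$ and $\psi(X_\tau)=0$, we get
\begin{align*}
\psi(x)={}&e^{-\beta t}\,\mathbb{E}_x[\psi(X_t);\,t<\tau]\\
&+\mathbb{E}_x\int_0^\sigma e^{-\beta s}
   \big[H(\psi'(X_s))-(\mu-c_s)\psi'(X_s)\big]\,ds .
\end{align*}
The last bracket is at least $U(c_s)$, and it equals $U(c_s)$ when
$c_s=\gamma(\psi'(X_s))$. Now let $t\to\infty$.
\end{proof}

\section{Solving the Hamilton-Jacobi-Bellman equation}

When $c_0<\mu$ every drift $\mu-c$ is positive, and we may divide by it.

\begin{lem}\label{lem:fix}
If $c_0<\mu$, then $H(\psi')=G\psi$ has a bounded $C^1$ solution on
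$[0,\infty)$.
\end{lem}

\begin{proof}
The equation says that $\psi'\leq(G\psi-U(c))/(\mu-c)$ for all $c\in[0,c_0]$,
with equality at each $x$ for some $c$. Put $K=q/(\mu-c_0)$. Subtracting both
sides from $K\psi$, we obtain the equivalent equation
$K\psi-\psi'=\Phi\psi$, where
\begin{equation*}
\Phi f=\max_{0\leq c\leq c_0}\Big\{\Big(K-\frac{q}{\mu-c}\Big)f
+\frac{\lambda}{\mu-c}\,Af+\frac{U(c)}{\mu-c}\Big\}.
\end{equation*}
The coefficients of $f$ and $Af$ are nonnegative, and their sum is
$K-\beta/(\mu-c)\leq K-\beta/\mu$. So $\Phi\colon C_b\to C_b$ is Lipschitz
with constant $K-\beta/\mu$, and
\begin{equation*}
\mathcal{T}f(x)=\int_x^\infty e^{-K(y-x)}\,\Phi f(y)\,dy
\end{equation*}
is a contraction of $C_b$ with constant $1-\beta/(\mu K)$. Every function
$\mathcal{T}f$ is $C^1$, with $(\mathcal{T}f)'=K\mathcal{T}f-\Phi f$. Hence
the fixed point of $\mathcal{T}$ is the required solution.
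\end{proof}

\begin{thm}\label{thm:main}
If $c_0<\mu$, then $v$ is continuously differentiable on $[0,\infty)$ and is
the only bounded $C^1$ solution of \eqref{HJB}. It is optimal to pay at the
rate $c_t=\gamma(v'(X_t))$ until ruin.
\end{thm}

\begin{proof}
Let $\psi$ be any bounded $C^1$ solution; one exists by Lemma \ref{lem:fix}.
The drift $m=\mu-\gamma(\psi')$ is continuous with values in
$[\mu-c_0,\mu]$. So $\theta(x)=\int_0^x dy/m(y)$ is an increasing bijection of
$[0,\infty)$, and $x_t=\theta^{-1}(\theta(x)+t)$ solves $\dot x_t=m(x_t)$,
$x_0=x$. Let $X$ follow this flow between claims, until ruin. This defines an
admissible strategy with $c_t=\gamma(\psi'(X_t))$ for $t<\tau$. By
Lemma \ref{lem:ver}, it is optimal and $\psi=v$.
\end{proof}

This settles the case $c_0<\mu$. For $c_0>\mu$, the following example refutes
\cite[Theorem 3.3]{BP}.

\begin{exa}\label{exa}
Let $U(c)=\sqrt c$, $\mu=1$, $c_0=1.21$, $\lambda=0.5$ and $\beta=2$, and let
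the claims be uniform on $[1,1.02]$. All hypotheses of \cite[Theorem 3.3]{BP}
hold, but $v$ is not a differentiable solution of \eqref{HJB} on $(0,\infty)$.

Suppose that it is. We have $q=2.5$, $M=0.55$, $H(0)=1.1$ and $H(1/2)=1$.
The choices $c=1$ and $c=0$ give $H(p)\geq\max\{1,p\}$. Since
$H(v')=Gv\leq2.5\,v$, it follows that
\begin{equation*}
0.4\leq v\leq0.55\quad\text{and}\quad 0\leq v'\leq1.375
\qquad\text{on }(0,\infty).
\end{equation*}
At $x=1.02$ we have $Av\geq0.4$, so $2.5\,v(1.02)\geq1+0.5\cdot0.4$. Thus
$v(1.02)\geq0.48$ and $v(1)\geq0.48-0.02\cdot1.375>0.45$.

On $(0,1]$ we have $Av=0$, so the equation is $H(v')=2.5\,v$. In particular
$H(v'(1))>1.1$. By convexity $H\leq1.1$ on $[0,1/2]$, and hence $v'(1)>1/2$.
On the other hand, the mean value theorem gives a point of $(1/2,1)$ at which
$v'\leq0.3$. By Darboux's theorem, $v'(\xi)=1/2$ for some $\xi\in(1/2,1)$.
Then $v(\xi)=H(1/2)/2.5=0.4$, so $\xi$ minimizes $v$ on $(0,\infty)$. This
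forces $v'(\xi)=0$, a contradiction.
\end{exa}

The next theorem shows that it is differentiability that fails, while the
equation survives for one-sided derivatives.

\begin{thm}\label{thm:large}
Let $c_0>\mu$, let $U$ be differentiable at $\mu$, and put $p_0=U'(\mu)$. Then
$v$ is Lipschitz, and there is a set $Z\subset(0,\infty)$ of isolated points,
hence at most countable, with the following properties.
\begin{enumerate}[\rm(i)]
\item At each $x\in[0,\infty)\setminus Z$, the function $v$ is differentiable
and satisfies \eqref{HJB}, and $v'_+$ is continuous at $x$.
\item At each $z\in Z$, both one-sided derivatives exist and satisfy
\eqref{HJB}, and $v'_-(z)<p_0<v'_+(z)$.
\item There is an admissible strategy with $c_t=\gamma(v'_+(X_t))$ for
$t<\tau$, and it is optimal.
\end{enumerate}
\end{thm}

\begin{proof}
The strictly concave function $c\mapsto U(c)-cp$ has slope $p_0-p$ at the
interior point $\mu$ of $[0,c_0]$. Therefore
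\begin{equation}\label{sign}
\operatorname{sgn}(\mu-\gamma(p))=\operatorname{sgn}(p-p_0).
\end{equation}
In particular $H(p)\geq U(\mu)$, with equality exactly at $p_0$. Being convex,
$H$ is strictly monotone on each side of $p_0$ and tends to $\infty$ at
$\pm\infty$.

\smallskip
\textbf{I. The smallest supersolution.}
Let $S$ be the set of Lipschitz functions $f\colon[0,\infty)\to[0,M]$ with
$H(f')\leq Gf$ a.e. It contains the constant $M$. Every $f\in S$ satisfies
$U(\mu)\leq H(f')\leq qf\leq qM$ a.e. So the members of $S$ have a common
Lipschitz constant and a common positive lower bound, and their pointwise
infimum $\psi$ is Lipschitz and positive. Put $g=G\psi$.

Fix $x>0$ and $c\in[0,c_0]\setminus\{\mu\}$, and let $x_t=x+(\mu-c)t$. For
$f\in S$ and small $h>0$, integrating the derivative of $e^{-qt}f(x_t)$ gives
\begin{equation*}
f(x)\geq e^{-qh}f(x_h)+\int_0^h e^{-qt}\big[U(c)+\lambda Af(x_t)\big]\,dt .
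\end{equation*}
We may replace $f$ by $\psi$, first on the right and then on the left. If
$\psi'(x)$ exists, letting $h\downarrow0$ yields
$(\mu-c)\psi'(x)+U(c)\leq g(x)$, and this extends to $c=\mu$ by continuity.
Thus $\psi\in S$. As $g$ is continuous, $g\geq U(\mu)$ everywhere.

\smallskip
\textbf{II. The reverse inequality.}
Let $x\geq0$ and $p\in\mathbb{R}$ be such that
\begin{equation*}
\psi(y)\leq\psi(x)+p(y-x)+o(|y-x|)\qquad\text{as }y\to x,\ y\geq0 .
\end{equation*}
We claim that $H(p)\geq g(x)$. If not, choose $\varepsilon>0$ with
$H(p\pm\varepsilon)<g(x)$. On $I=\{y\geq0\colon|y-x|\leq r\}$ consider
\begin{equation*}
\varphi(y)=\psi(x)+p(y-x)+\varepsilon\big(|y-x|-r/2\big).
\end{equation*}
For small $r>0$ we have $\varphi>0$ and
$H(p\pm\varepsilon)<q\varphi-\lambda A\psi$ on $I$, and $\varphi(y)>\psi(y)$
when $|y-x|=r$. Let $f=\min\{\psi,\varphi\}$ on $I$ and $f=\psi$ elsewhere.
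Then $f$ is Lipschitz and $0\leq f\leq\psi$. Almost everywhere on each of the
sets $\{f=\psi\}$ and $\{f<\psi\}$ we have
$H(f')\leq qf-\lambda A\psi\leq Gf$. So $f\in S$, although $f(x)<\psi(x)$.
This contradiction proves the claim. In particular, $H(\psi')=g$ a.e.

\smallskip
\textbf{III. Regularity.}
Let $p_-(x)\leq p_0\leq p_+(x)$ be the roots of $H(p)=g(x)$. They are
continuous in $x$. Both differ from $p_0$ on the relatively open set
$O=\{x\geq0\colon g(x)>U(\mu)\}$, and both equal $p_0$ outside $O$.

By Step II with $p=p_0$, the function $u(x)=\psi(x)-p_0x$ on $[0,\infty)$ has
no local maximum in $O$. Let $J$ be a component of $O$, with endpoints
$a<b\leq\infty$. Then $u(x_2)<\max\{u(x_1),u(x_3)\}$ whenever $x_1<x_2<x_3$
lie in $J$. Hence there is $z\in[a,b]$ such that $u$ decreases on
$J_-=\{x\in J\colon x<z\}$ and increases on $J_+=\{x\in J\colon x\geq z\}$. If
$0\in J$, then $J_-$ is empty, since otherwise $0$ would be a local maximum.

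Define $\pi=p_-$ on each $J_-$, $\pi=p_+$ on each $J_+$, and $\pi=p_0$ outside
$O$. The sign of $u'$ selects the root, so $\psi'=\pi$ a.e. Let $Z$ consist of
those points $z$ for which $a<z<b$; there is at most one in each component. At
$z\in Z$ the function $\pi$ has left limit $p_-(z)$ and right limit $p_+(z)$.
It is continuous at the other points of $O$, and also at the points outside
$O$, because $p_-\leq\pi\leq p_+$. Since
$\psi(x)=\psi(0)+\int_0^x\pi(y)\,dy$, we have $\psi'_+=\pi$, and (i) and (ii)
hold for $\psi$.

\smallskip
\textbf{IV. Identification with $v$.}
By \eqref{sign}, the drift $m=\mu-\gamma(\pi)$ is positive on each $J_+$,
negative on each $J_-$, and zero outside $O$. We solve $\dot x_t=m(x_t)$ as
follows. A path started outside $O$ stays at rest. A path started in $J_+$
moves towards $b$, and one started in $J_-$ moves towards $a$. In both cases
it is given by separation of variables until it reaches that endpoint, if it
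ever does, and afterwards it rests there. An endpoint that is reached lies
outside $O$; for $a=0$ this holds because $J_-\neq\emptyset$ implies
$0\notin J$. These paths stay in $[0,\infty)$ and depend measurably on the
starting point, and $m$ is continuous along each of them. Following them
between claims gives an admissible strategy with $c_t=\gamma(\pi(X_t))$ for
$t<\tau$.

Finally, Lemma \ref{lem:ver} holds for $\psi$ with $\pi$ in place of $\psi'$.
Only the chain rule needs a comment. At almost every time at which $X$ lies in
the countable set $Z$, its derivative $\mu-c_s$ is zero. The derivative of
$\psi(X_s)$ is then zero too, since $\psi$ is Lipschitz. We conclude that
$\psi=v$ and that (iii) holds.
\end{proof}

\begin{rem}
The proof of \cite[Theorem 3.3]{BP} restarts the process from a point written
there as $x-a(h)$. This presupposes that a nearly optimal path arrives at $x$
at time $h$. At a point of $Z$, however, the optimal drift points away on both
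sides.
\end{rem}

\begin{rem}\label{rem:exp}
If $F(y)=1-e^{-\alpha y}$ in Theorem \ref{thm:large}, then $Z$ is empty, so
$v$ is a $C^1$ solution of \eqref{HJB}. Indeed, $(Av)'=\alpha(v-Av)$, whence
\begin{equation*}
g'_+=qv'_++\alpha(\beta v-g).
\end{equation*}
Suppose that $z\in Z$ lies in the component of $O$ with endpoints $a<b$. Since
$v'>p_0>0$ on $(z,b)$ and $v$ is bounded and nondecreasing, we have $b<\infty$
and $v(b)>v(a)$. Neither $a$ nor $b$ belongs to $O$, so at both points
$v'=p_0$ and $g$ takes its minimal value $U(\mu)$. Hence
$g'_+(a)\geq0=g'(b)$. But the formula above gives
$g'(b)-g'_+(a)=\alpha\beta(v(b)-v(a))>0$, a contradiction.
\end{rem}

\begin{rem}
In either theorem, taking $c=0$ in \eqref{HJB} gives
\begin{equation*}
0\leq v'_+(x)\leq\frac{(\beta+\lambda)U(c_0)}{\mu\beta}.
\end{equation*}
If in addition $U$ is differentiable on $(0,\infty)$ with $U'(0+)=\infty$ and
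$U'(\infty)=0$, then the optimal rate at capital $x$ is
$\min\{(U')^{-1}(v'_+(x)),\,c_0\}$, where $(U')^{-1}(0)=\infty$.
\end{rem}

\end{document}
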